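**MATHEMATICS**

Claude

*Autonomous unpublished manuscript*

# ON THE NUMBER OF SECTIONS OF PROPORTIONAL DIMENSION NEEDED TO MINIMIZE A CONVEX FUNCTION

**Abstract.** A continuous convex function with values in $[0,1]$, defined on a known convex body in $\mathbb R^n$, is accessed through its complete restrictions to affine subspaces of dimension at most $m$. Fix $\delta>0$ and let $\delta n\le m\le(1-\delta)n$. We prove that the worst-case number of restrictions needed by a randomized method to reach accuracy $\varepsilon\le 1/10$ is $n^{1/4+o(1)}\log(1/\varepsilon)$. Only the restrictions are counted, not the work spent on each of them.

---

Let $G$ be a given convex body in $\mathbb R^n$, and let $f:G\to[0,1]$ be an unknown continuous convex function. We seek a point $x\in G$ with

$$f(x)-\min_G f\le\varepsilon. \tag{1}$$

A basic instance, after normalization, is the residual $\Delta(\alpha)=\|y-\sum_1^n\alpha_ky_k\|$ in an arbitrary normed space. V. V. Ivanov $(^1)$ minimized $\Delta$ by passing repeatedly to convex problems in $n-1$ variables, and from these to problems on lines. Block coordinate descent and subspace optimization $(^2)$ follow the same plan. We ask how many problems of lower dimension such a reduction requires.

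Call the restriction of $f$ to an affine subspace a *section* of $f$. A method requests sections of dimension at most $m$, adaptively and at random, and may perform any measurable operations on them. Let $N(n,m,\varepsilon)$ be the least $q$ such that, for every $G$, some method attains (1) for every $f$, with probability at least $2/3$, using at most $q$ sections. We shall prove that, for fixed $\delta>0$,

$$N(n,m,\varepsilon)=n^{1/4+o(1)}\log\frac1\varepsilon\qquad\left(\delta n\le m\le(1-\delta)n,\quad 0<\varepsilon\le\tfrac1{10}\right), \tag{2}$$

uniformly in $m$ and $\varepsilon$. Thus the exponent is the same whether a section keeps one percent of the variables or ninety-nine percent.

For $m=0$ the dependence on $n$ at high accuracy is nearly quadratic, by the upper bound of $(^3)$ and the recent lower bounds of $(^{4,5})$. The method of centres of gravity uses $O(n\log(1/\varepsilon))$ subgradients, which is optimal $(^6)$. A gradient can be read from $\lceil n/m\rceil$ sections, so this approach leads to the exponent $1$ in the range (2). We know of no earlier smaller exponent. The lower bounds for parallel methods in $(^{7,8})$ use a random direction that is almost orthogonal to all requested points, and this is impossible for a subspace of proportional dimension.

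Fix $0<\delta\le1/2$ and $0<\eta<1/20$, and put

$$\beta=\delta/6,\qquad j=\lceil16/\eta\rceil,\qquad B=\lceil4j/\beta\rceil .$$

The dimension is always assumed sufficiently large. Constants $c,C$ and the symbols $O,o$ may depend on $\delta,\eta$. The letter $A$ denotes a number between $1$ and a fixed power of the logarithm of the dimension. We write $|x|$ for the Euclidean norm, $g$ for a standard Gaussian vector, $p_P$ for the gauge of a body $P$, and $\operatorname w(P)=\mathbf E\sup_{x\in P}g\cdot x$.

The method giving the upper bound has three parts.

**1. Determination of Gaussian means from sections.** We use the variance of a randomly rotated cubature formula. Spherical harmonics were applied to sampling by random subspaces in $(^9)$.

**Lemma 1.** *Let $\sigma$ be the uniform probability on the unit sphere of $\mathbb R^D$, and let a signed measure $\nu$ on this sphere agree with $\sigma$ on polynomials of degree less than $k$. For a bounded Borel function $h$, possibly vector-valued, and a uniformly random orthogonal map $O$,*

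$$\mathbf E\Big|\int h(O\omega)\,d\nu-\int h\,d\sigma\Big|^2\le C_k\sup|h|^2\iint\big(|\omega\cdot\omega'|^k+D^{-k/2}\big)\,d|\nu|\,d|\nu|. \tag{3}$$

Proof. Expand $h=\sum h_l$ in spherical harmonics. Let $\Gamma_l$ be the Gegenbauer polynomials with $\Gamma_l(1)=1$. By Schur orthogonality and the addition theorem, the left side equals

$$\sum_{l\ge1}\|h_l\|_2^2\iint\Gamma_l(\omega\cdot\omega')\,d\nu\,d\nu .$$

The terms with $l<k$ vanish. Laplace's formula $(^{10})$ states that $\Gamma_l(s)=\mathbf E(s+iX\sqrt{1-s^2})^l$, where $X$ is a coordinate of a random unit vector in $\mathbb R^{D-1}$. The base of this power has modulus at most $1$. Hence, for $l\ge k$,

$$|\Gamma_l(s)|\le\mathbf E(s^2+X^2)^{k/2}\le C_k(|s|^k+D^{-k/2}).\qquad\square$$

Let $B$ divide $D$. A *frame* is a uniformly random decomposition of $\mathbb R^D$ into orthogonal blocks $E_1,\dots,E_B$ of equal dimension. Put $\rho=D^{1/2-\eta}$.

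**Lemma 2.** *Let $\psi$ be $1$-Lipschitz on $\mathbb R^D$, and let $F(z)=\mathbf E\psi(z+g)$. From the restrictions of $\psi$ to all sums of $2j$ blocks of one frame, one can compute a function $\hat F$ such that, for each fixed $z$ with $\rho\le|z|\le3\rho$,*

$$\mathbf E|\hat F(z)-F(z)|\le D^{-15}. \tag{4}$$

Proof. Subtracting a known constant, assume $\psi(0)=0$. Put $e=z/|z|$. Let $e_b$ be the projection of $e$ on $E_b$, and let $\alpha_b=|e_b|^2$. If some $\alpha_b<1/(2B)$, put $\hat F(z)=0$. This event has probability at most $e^{-cD}$, so we disregard it.

Write $z+g=te+r\omega$, where $t,r,\omega$ are independent and $\omega$ is uniform on the unit sphere of $e^\perp$. With an error smaller than every power of $1/D$, we may keep only

$$\rho/2\le t\le4\rho,\qquad \sqrt D/2\le r\le2\sqrt D .$$

Fix such $t,r$. We construct a cubature formula for $h(\omega)=\psi(te+r\omega)$.

The space $e^\perp$ is the orthogonal sum of $U=e^\perp\cap\operatorname{span}(e_b)$ and the spaces $E_b\cap e^\perp$. The map

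$$a(y)=\frac tr\sum_b\frac{y_b-\alpha_b}{\alpha_b}\,e_b$$

is an affine bijection from the hyperplane $\sum y_b=1$ in $\mathbb R^B$ onto $U$. For $|a(y)|\le1$ and a probability vector $\pi\in\mathbb R^B$, let $\mu_{y,\pi}$ be the law of

$$\omega=a(y)+\sqrt{1-|a(y)|^2}\sum_b\sqrt{\pi_b}\,\xi_b ,$$

where the $\xi_b$ are independent uniform unit vectors in $E_b\cap e^\perp$. These measures have three properties.

(a) The point $te+r\omega$ lies in the sum of the blocks for which $y_b\ne0$ or $\pi_b\ne0$.

(b) If $q$ is a polynomial of degree at most $j$, then $\int q\,d\mu_{y,\pi}$ is a polynomial of degree at most $j$ in $y$ and at most $j$ in $\pi$. Indeed, only terms of even degree in every $\xi_b$ survive.

(c) By invariance under rotations of each $E_b\cap e^\perp$, we have $\sigma=\mathbf E\mu_{Y,\Pi}$ for some random $Y,\Pi$. The Cauchy inequality gives

$$\|Y\|_1\le1+(r/t)|a(Y)|\le1+\sqrt D\,|a(Y)| .$$

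Here $a(Y)$ is the projection of a uniform unit vector on a space of dimension $B-1$. Thus $\mathbf E\|Y\|_1^j\le C$.

Let $\kappa$ range over the nonnegative integer vectors with $\sum\kappa_b=j$. The polynomials $\ell_\kappa(y)=\prod_b\binom{jy_b}{\kappa_b}$ form the Lagrange basis of degree $j$ on our hyperplane, with nodes $\kappa/j$. Put

$$\nu=\sum_{\kappa,\kappa'}\mathbf E\big[\ell_\kappa(Y)\ell_{\kappa'}(\Pi)\big]\,\mu_{\kappa/j,\;\kappa'/j}.$$

By (b), this measure agrees with $\sigma$ up to degree $j$. By (c), its total variation is at most $C$. Each node has at most $j$ nonzero coordinates, so by (a) the integral $\int h\,d\nu$ is determined by the given sections.

At a node, $|a(y)|^2\le2Bt^2/r^2\le CD^{-2\eta}$. Also $\mathbf E|\xi_b\cdot\xi_b'|^{j+1}\le CD^{-(j+1)/2}$ for independent copies. Therefore the double integral in (3), with $k=j+1$, is at most $CD^{-2\eta(j+1)}$.

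The law of the frame is invariant under orthogonal maps of $e^\perp$, and the construction commutes with these maps. Since $|h|\le3\sqrt D$, Lemma 1 bounds the mean square error by $CD^{1-2\eta(j+1)}\le CD^{-31}$. Integrating the estimate over $t,r$ defines $\hat F(z)$ and proves (4). $\square$

We shall also need a formula with positive weights. Given $\lceil D^\eta\rceil$ independent frames, let $\lambda$ be the law of $|g|\omega$, where $\omega$ is an independent uniform unit vector in a uniformly chosen block of a uniformly chosen frame. The measure $\lambda$ is symmetric, and its average over the frames is the law of $g$.

**Lemma 3.** *If $h$ is a vector-valued Borel function with $|h|\le1$, then*

$$\mathbf E\Big|\int h\,d\lambda-\mathbf Eh(g)\Big|^2\le CD^{-2-\eta}.$$

Proof. For one frame, the average of the uniform measures on the block spheres agrees with $\sigma$ up to degree $3$. Apply (3) with $k=4$ at each radius. The resulting variance is $O(D^{-2})$, and averaging over the independent frames divides it by their number. $\square$

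**2. Determination of the infimum with fixed accuracy.** Let $\psi\ge0$ be a finite convex function on the whole space, and let $P$ be a convex body. A collection of sections *certifies* a point $x$ on $P$ if $x$ lies in one of them and

$$\min_P\psi'\ge\psi(x)-\tfrac1{20} \tag{5}$$

for every convex $\psi'$ with $0\le\psi'\le\psi$ that coincides with $\psi$ on these sections.

**Lemma 4.** *Let $B$ divide $D$. Let $\|\cdot\|$ be a norm on $\mathbb R^D$ with $\mathbf E\|g\|\le10^{-5}$. Let $P$ be a known convex body with $0$ in its interior and $\operatorname w(P)\le AD$. Suppose that $\psi$ is convex and $1$-Lipschitz for this norm, that $\psi\ge p_P$, and that $\psi(0)\le A$. Then $O(D^{1/4+3\eta})$ sections of dimension at most $\beta D$ suffice to find and certify a point on $P$ with probability at least $1/2$.*

Minimization of a Gaussian smoothing in a neighbourhood is used in $(^{8,11})$. We combine it with the weighting argument of $(^{12})$.

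Proof. Comparison with one-dimensional Gaussian projections shows that $\|x\|\le|x|$ for all $x$, and that $|x|\le3AD$ on $P$. Put $F(x)=\mathbf E\psi(x+g)$. Then $\psi\le F\le\psi+10^{-5}$. Moreover $\nabla F$ is $1$-Lipschitz, since $\nabla^2F(x)=\mathbf E[\nabla\psi(x+g)g^{\mathsf T}]$.

Set

$$\gamma=D^{-1/4},\qquad T=\lceil D^{1/4+2\eta}\rceil,\qquad R^2=D^{7/4-\eta}.$$

By Sudakov's inequality $(^{13})$, there is a Euclidean $R$-net $\mathcal N\subset P$ with

$$\log|\mathcal N|\le C\operatorname w(P)^2/R^2\le CA^2D^{1/4+\eta}=o(T). \tag{6}$$

We maintain a point $y$, initially $0$, a list of vectors $u_1,u_2,\dots$, initially empty, and weights on $\mathcal N$, initially equal to $1$.

*One step.* Form the second-moment matrix of $\mathcal N$ with the normalized weights. Let $V$ be spanned by its $\lceil D^{3/4}\rceil$ leading eigenvectors, the point $y$, and the vectors in the list. Let $H$ be the orthogonal projection on $V^\perp$, and put

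$$\Phi(x)=F(x)+\gamma\rho^{-2}|Hx|^2 .$$

Starting at $x=y$, repeat the following operations.

- If $|Hx|>\rho$, stop and call the step a *descent*.
- Otherwise compute $q$ with $|q-\nabla\Phi(x)|\le D^{-2}/4$. If $|q|\le D^{-2}$, stop and call the step a *cut*.
- Otherwise replace $x$ by $x-q/2$.

The final $x$ becomes the new $y$. At the $t$-th cut we also record

$$y_t=x,\qquad u_t=-2\gamma\rho^{-2}Hx,$$

and double the weight of every $v\in\mathcal N$ with $|u_t\cdot v|>1/50$. The process ends after $T$ cuts.

Since $\nabla\Phi$ is $2$-Lipschitz, each replacement of $x$ lowers $\Phi$ by at least $D^{-4}/8$. At the beginning of a step $\Phi(y)=F(y)$. Consequently $F(y)$ never increases, and each descent lowers it by at least $\gamma$. As $F\ge0$ and $F(0)\le A+1$, a step has at most $D^5$ iterations, and there are at most $(A+1)/\gamma=o(T)$ descents.

The vectors $u_t$ are mutually orthogonal, and

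$$|u_t|\le2\gamma/\rho,\qquad u_t\cdot y_t\le0,\qquad|\nabla F(y_t)-u_t|\le2D^{-2}. \tag{7}$$

Furthermore $p_P(y_t)\le A+1$, so $|x-y_t|\le9A^2D$ for $x\in P$.

*Each step needs only $O(1)$ sections.* Draw a fresh frame and request the sections $V+E_{b_1}+\dots+E_{b_{2j}}$. Their dimension is at most $2jD/B+o(D)\le\beta D$. Fix $v_0\in V$ of length $\rho$. A point with $|Hx|\le2\rho$ has the form $x=x_0+z$, where $z=Hx+v_0$ and $x_0\in V$. Lemma 2, applied to $\psi(x_0+\cdot)$, estimates $F(x)$ with mean error at most $D^{-15}$.

Forward differences with increment $D^{-3}$ produce the required $q$ from values of $F$ accurate to $D^{-7}$. Thus a step uses at most $2D^6$ values.

The evaluation points are chosen adaptively, whereas (4) concerns a fixed point. We remove this dependence by random rounding, as in $(^{14})$. Round each estimate down to a grid of spacing $D^{-7}$, with a fresh uniform shift for each evaluation. Compare this run with the ideal run that rounds the true values using the same shifts. Given the preceding steps, each point of the ideal run is independent of the frame and of its own shift. At such a point the two rounded values differ with probability at most $D^{-15}/D^{-7}$.

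There are $O(TD^6)$ evaluations in all. Hence the runs coincide with probability $1-o(1)$, and it suffices to analyse the ideal one. An actual run that exceeds the stated numbers of iterations or steps is abandoned.

*Each point of $P$ is almost orthogonal to most cuts.* The second-moment matrix has trace at most $9A^2D^2$. Its eigenvalues beyond those used in $V$ are therefore at most $9A^2D^{5/4}$. By (7), the weighted mean of $(u_t\cdot v)^2$ is at most $36A^2D^{-1/4+2\eta}=o(1)$.

It follows that a cut multiplies the total weight by $1+o(1)$. Together with (6), this shows that each individual weight is doubled only $o(T)$ times. If $x\in P$ and $|x-v|\le R$, orthogonality gives

$$\sum_t\big(u_t\cdot(x-v)\big)^2\le4\gamma^2R^2/\rho^2=4D^{1/4+\eta}=o(T).$$

Thus, uniformly for $x\in P$,

$$\#\{t:|u_t\cdot x|>1/25\}=o(T). \tag{8}$$

*Certification.* At each cut draw a fresh measure $\lambda$ as in Lemma 3, and request the sections $y_t+E_b$ for all its blocks. This costs $O(TD^\eta)$ sections altogether.

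Almost surely, $\psi$ is differentiable at $y_t+z$ for $\lambda$-almost every $z$. At such a point, any $\psi'$ occurring in (5) touches $\psi$ from below, and so has the same tangent plane. Average these planes and put $\hat u_t=\int\nabla\psi(y_t+z)\,d\lambda$. Symmetry of $\lambda$ and the Lipschitz condition give

$$\psi'(x)\ge\psi(y_t)+\hat u_t\cdot(x-y_t)-\int\|z\|\,d\lambda .$$

By Markov's inequality and Lemma 3, with conditional probability at least $0.99$ we have both

$$\int\|z\|\,d\lambda\le0.002,\qquad|\hat u_t-\nabla F(y_t)|\le CD^{-1-\eta/2}.$$

For such a cut, (7) and the bound on $|x-y_t|$ imply

$$\psi'(x)\ge\psi(y_t)+u_t\cdot x-0.01\qquad(x\in P). \tag{9}$$

With probability at least $0.9$, this holds for at least $0.9T$ cuts. By (8), each $x\in P$ then satisfies $u_t\cdot x\ge-1/25$ for one of them. Hence the $y_t$ with the least value of $\psi$ satisfies (5). $\square$

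We next replace the Gaussian assumptions by an assumption on volumes. For a symmetric convex body $S\subset\mathbb R^n$, put $\ell_S(Z)=(\mathbf Ep_S(Zg)^2)^{1/2}$. We use the following theorem of Lewis, Figiel–Tomczak-Jaegermann and Pisier (see $(^{13})$, Chs. 2 and 3): after a linear change of variables,

$$\ell_S(I)=1,\qquad\operatorname{tr}Z\le n\,\ell_S(Z)\ \text{ for all }Z,\qquad\operatorname w(S)\le Cn\log n. \tag{10}$$

In this position $2S$ has Gaussian measure at least $3/4$, so $\operatorname{vol}S\ge1$. By Urysohn's inequality, every orthogonal projection of $S$ of dimension $k\ge n/2$ has volume at most $\Lambda^k$, where $\Lambda=C\log n$.

Say that a convex body $P\ni0$ is *in position* if $S=P-P$ satisfies (10). The Rogers–Shephard inequality $\operatorname{vol}(P-P)\le4^n\operatorname{vol}P$ $(^{15})$ then gives

$$\operatorname{vol}P\ge4^{-n},\qquad\operatorname{vol}_k(\operatorname{proj}P)\le\Lambda^k\quad(n/2\le k\le n). \tag{11}$$

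For convex bodies $Q=-Q\subset P$, call $(\operatorname{vol}P/\operatorname{vol}Q)^{1/n}$ the *ratio* of the pair.

**Lemma 5.** *Let $Q=-Q\subset P$ be a known pair in $\mathbb R^n$ with ratio at most $A$. Let $\varphi$ be convex and $1$-Lipschitz for $p_Q$, with $\varphi\ge p_P$ and $\varphi(0)\le A$. Then $O(n^{1/4+3\eta})$ sections of dimension at most $2\beta n+B$ suffice to find and certify a point on $P$ with probability at least $1/2$.*

Proof. Put $P$ in position. Choose a positive definite $Z$ such that $Z^{-1}Q$ satisfies (10). Comparison of volumes gives $\det Z\ge(4A\Lambda)^{-n}$. Since $Q\subset P-P$, we also have $\operatorname{tr}Z\le n$.

Choose $k\in[\beta n,\beta n+B]$ such that $B$ divides $D=n-k$. Let $V_0$ be spanned by eigenvectors for the $k$ smallest eigenvalues of $Z$, and let $s$ be the largest of these eigenvalues. Then

$$\det Z\le s^k\Big(\frac n{n-k}\Big)^{n-k}\le(es)^k,\qquad\text{whence}\qquad s\ge e^{-1}(4A\Lambda)^{-1/\beta}.$$

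On $W=V_0^\perp$ we have $\mathbf Ep_Q(sg_W)\le\mathbf Ep_Q(Zg)\le1$, where $g_W$ is the projection of $g$ on $W$.

Rescale the Euclidean norm on $W$ so that $10^{-5}sg_W$ becomes standard Gaussian. Lemma 4 now applies, with a larger power of $\log n$ in place of $A$, to the projection of $P$ on $W$ and the function

$$\psi(x)=\min_{v\in V_0}\varphi(x+v).$$

The section of $\psi$ on $L$ is obtained from that of $\varphi$ on $L+V_0$. Lift the resulting point by a minimizing $v$. Partial minimization turns every $\varphi'$ occurring in (5) into an admissible $\psi'$, so the lifted point is certified. $\square$

**3. Determination of the infimum with arbitrary accuracy.** We shall enclose an unknown convex body $K$ between known bodies $Q=-Q\subset K\subset P$, using intersections of $K$ with subspaces.

**Lemma 6.** *For a linear subspace $L$, one can use $O(1)$ intersections of dimension at most $\dim L+\beta n+1$ to find a convex body $K'$ with $K\subset K'\subset P$ such that, almost surely, $K'\cap L=K\cap L$.*

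Proof. Draw $g$, and split the coordinate vectors into $O(1)$ groups of size at most $\beta n$. For each group, request the intersection of $K$ with the span of $L$, $g$ and that group. This determines all existing partial derivatives of $p_K$ on $g+L$. By Fubini's theorem, almost surely $p_K$ is differentiable almost everywhere on $g+L$.

Let $p'$ be the supremum of the linear forms given by these gradients. Then $p'\le p_K$, with equality on $g+L$. By homogeneity and continuity, equality also holds on $L$. Take $K'=P\cap\{p'\le1\}$. $\square$

Consider a rule that assigns a convex function $\varphi_K$ to every convex body $K$ between $Q$ and $P$. Call the rule *admissible* if:

- $\varphi_K$ is $1$-Lipschitz for $p_Q$, $\varphi_K\ge p_P$, and $\varphi_K(0)\le A$;
- enlarging $K$ does not increase $\varphi_K$;
- there is a fixed subspace $E$, of dimension at most $\beta n$, such that $\varphi_K|_L$ is determined by $K\cap(\operatorname{span}L+E)$.

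Suppose the ratio of the pair is at most $A$. Run Lemma 5 for $\varphi_K$, apply Lemma 6 to every subspace used, and intersect the bodies obtained. With probability at least $1/2$ this gives a point $x$ and a known body $K'$ such that

$$K\subset K'\subset P,\qquad\varphi_K(x)\le\min_P\varphi_{K'}+\tfrac1{20}. \tag{12}$$

Both sides of the last inequality are known, so we may repeat until it holds. Thus (12) is obtained with $O(n^{1/4+3\eta})$ intersections in expectation, each of dimension at most $5\beta n$. We use this procedure in two ways.

*Restoring the ratio.* Put

$$J=\lceil2/\beta\rceil,\qquad\tau=(8\Lambda)^{-2J},\qquad A_0=4J\Lambda/\tau .$$

We show how to turn a pair with ratio at most $2A_0$ into one with ratio at most $A_0$, allowing a translation of the origin.

Put $P$ in position, and split $\mathbb R^n$ into $J$ orthogonal subspaces with dimensions between $n/(2J)$ and $\beta n$. For each such subspace $E$, of dimension $d$, define

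$$\chi_K(x)=\inf\{s>0:\operatorname{vol}_d(sK\cap(x+E))\ge\tau^d\},\qquad\varphi_K=\max(p_P,\chi_K).$$

The function $\chi_K$ is convex by the Brunn–Minkowski inequality. It is $1$-Lipschitz for $p_Q$ because $sK+rQ\subset(s+r)K$. Among parallel sections of $Q$ the central one is largest, so (11) gives $\operatorname{vol}_d(Q\cap E)\ge(8A_0\Lambda)^{-n}$. Hence $\varphi_K(0)\le(8A_0\Lambda)^{2J}$. The rule is therefore admissible, and we obtain (12) for each of the $J$ subspaces.

Suppose first that $\varphi_K(x)\ge2$ for one of them. Then $\chi_{K'}>1$ throughout $P$, so every section of $K'$ parallel to $E$ has volume less than $\tau^d$. By (11),

$$\operatorname{vol}K'\le\tau^d\Lambda^{n-d}\le8^{-n}\le2^{-n}\operatorname{vol}P .$$

Replacing $P$ by $K'$ at least halves the ratio.

Otherwise each of the $J$ sets $K\cap(x/2+E)$ has volume at least $(\tau/2)^d$. Their Minkowski average is a known body $K_0\subset K$ of volume at least $(\tau/(2J))^n$. The identity

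$$\int\operatorname{vol}\big(K_0\cap(2z-K_0)\big)\,dz=2^{-n}(\operatorname{vol}K_0)^2 \tag{13}$$

shows that $K_0$ contains a centrally symmetric body of volume at least $2^{-n}\operatorname{vol}K_0$. Take it as the new $Q$, and move the origin to its centre. Since $\operatorname{vol}P\le\Lambda^n$, the ratio is at most $A_0$.

*Shortening the interval of values.* Suppose the ratio is at most $A_0$, and a known affine function $h$ satisfies $0\le h\le1$ on $K$. Since $Q=-Q\subset K$, this function is $1$-Lipschitz for $p_Q$. Hence the rule

$$\varphi_K=\max\big(p_K,\;h+\tfrac12\big)$$

is admissible. Obtain (12) for it.

If $\varphi_K(x)>21/20$, then $h>1/2$ throughout $K$. Otherwise $x'=20x/21$ belongs to $K$, and $h(x')\le12/21<3/5$. In that case

$$\tfrac12(x'+Q)\subset K\cap\{h\le\tfrac45\}.$$

Take these two sets as the new $Q$ and $K$. The ratio has doubled, and we restore it. In either case the known interval containing the values of $h$ on $K$ shrinks to at most $4/5$ of its length, while $\min_Kh$ is unchanged.

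**Theorem 1.** *For every $\delta,\eta>0$ there are $C,n_0$ such that, for $n\ge n_0$, $m\ge\delta n$ and $0<\varepsilon\le1/10$,*

$$N(n,m,\varepsilon)\le Cn^{1/4+\eta}\log(1/\varepsilon).$$

Proof. We may assume $\delta\le1/2$ and $\eta<1/20$. Work in $\mathbb R^{n+1}$, starting with

$$K=\{(x,s):x\in G,\ f(x)\le s\le2\},\qquad P=G\times[0,2].$$

By (13), the body $G\times[1,2]$ contains a centrally symmetric $Q$ for which the ratio is at most $4$. An intersection of $K$ with an affine subspace is determined by the section of $f$ on the projection of that subspace. The dimensions needed are at most $5\beta(n+1)\le m$.

Shorten the interval of values of $s$ repeatedly, each time rescaling this interval to $[0,1]$. After $O(\log(1/\varepsilon))$ repetitions its length is at most $\varepsilon$. It still contains $\min f$, so any $(x,s)\in Q$ satisfies (1).

The expected number of sections is $O(n^{1/4+3\eta}\log(1/\varepsilon))$. Stop at three times this bound, and replace $\eta$ by $\eta/3$. $\square$

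As an example showing that the exponent cannot be lowered, we construct a piecewise linear problem. It uses Nemirovski's chain of affine functions with decreasing constant terms $(^7)$. The chain is hidden by means of a random polytope of the kind introduced by Gluskin $(^{16})$. The following lemma holds for all subspaces simultaneously, so the polytope may be disclosed to the method.

**Lemma 7.** *Put $\mu=6\sqrt{(\log n)/n}$ and $\theta=11\mu/\delta$. For large $n$ there are $n^5$ unit vectors $v_i$ spanning $\mathbb R^n$, with $|v_i\cdot v_l|\le\mu$ for $i\ne l$, that have the following property. Let $\|\cdot\|$ be the norm with unit ball $\operatorname{conv}(\pm v_i)$. For every linear subspace $L$ of codimension at least $\delta n/2$, all but at most $3n^2$ indices $i$ satisfy*

$$|v_i\cdot x|\le\theta\|x\|\qquad\text{for all }x\in L. \tag{14}$$

Proof. Choose the $v_i$ independently and uniformly on the sphere. For $|a|\le1$,

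$$\Pr(|v_i\cdot a|>\mu)\le2e^{-n\mu^2/2}=2n^{-18}.$$

This gives the bound on scalar products with probability $1-o(1)$.

Fix an orthogonal projection $H$ of rank at least $\delta n/2$. Concentration on the sphere gives $\Pr(|Hv_i|^2<\delta/4)\le2n^{-18}$. Hence the probability that this occurs for $n^2$ indices is at most $(2n^{-13})^{n^2}$.

Join $i\ne l$ by an edge if $|v_i\cdot Hv_l|>\mu$. A specified forest with $n^2$ edges occurs with probability at most $(2n^{-18})^{n^2}$, as one sees by exposing the vertices outward from the roots. There are at most $n^{10n^2}$ such forests. If none occurs, fewer than $2n^2$ vertices are incident to edges.

These projections have a $1/n$-net in operator norm with at most $(3n)^{n^2}$ elements. Take a union bound over the net. With probability $1-o(1)$, for every $H$ and all but $3n^2$ indices $i$,

$$v_i\cdot Hv_i\ge\delta/5,\qquad|v_i\cdot Hv_l|\le2\mu\quad(l\ne i).$$

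Let $L=\ker H$, and write $x\in L$ as $\sum a_lv_l$ with $\sum|a_l|=\|x\|$. From $v_i\cdot Hx=0$ we obtain $|a_i|\le10\mu\|x\|/\delta$. Therefore $|v_i\cdot x|\le|a_i|+\mu\|x\|\le\theta\|x\|$. $\square$

**Theorem 2.** *For every $\delta>0$ there are $c>0$ and $n_0$ such that, for $n\ge n_0$, $m\le(1-\delta)n$ and $0<\varepsilon\le1/10$,*

$$N(n,m,\varepsilon)\ge c\,\frac{n^{1/4}}{(\log n)^{5/4}}\,\log\frac1\varepsilon .$$

Proof. We may assume $\delta\le1/2$. Use the vectors and the norm of Lemma 7, and put

$$T=\lfloor(64\theta)^{-1/2}\rfloor,\qquad r=\frac1{12T},\qquad\kappa=\frac r{80T}.$$

Let $M$ be the largest integer with $\kappa^{M-1}>8\varepsilon$. Then $T\ge c(n/\log n)^{1/4}$ and $M\ge c\log(1/\varepsilon)/\log n$.

*The function.* Draw $MT$ vectors $v_{k,t}$, for $k\le M$ and $t\le T$, independently and uniformly from the $v_i$. Define

$$f_k(z)=\max\Big\{\|z\|-1,\ \max_{t\le T}\Big(1-\frac t{2T}-4T\,v_{k,t}\cdot z\Big)\Big\},\qquad c_k=\frac1{2T}\sum_tv_{k,t}.$$

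We have $\|c_k\|\le1/2$ and $v_{k,t}\cdot c_k\ge(1-T\mu)/(2T)\ge1/(3T)$. Thus $f_k(c_k)\le-1/3$. Since $f_k$ is $4T$-Lipschitz, it is nonpositive wherever $\|z-c_k\|\le r$.

Put $z_1=x$ and $z_{k+1}=(z_k-c_k)/r$, and set

$$f(x)=\tfrac12\max\Big\{0,\ \max_{k\le M}\kappa^{k-1}f_k(z_k)\Big\},$$

$$G=\Big\{x:\|x\|\le1,\ v_i\cdot x\ge-\tfrac1{4T}\text{ for all }i\Big\}.$$

The body $G$ does not depend on the draw. From $f_l(z)\le4T(1+\|z\|)$ and $1+\|z_{k+1}\|\le(1+\|z_k\|)/r$ we obtain

$$\kappa^{l-k}f_l(z_l)\le(1+\|z_k\|)/20\qquad(l>k). \tag{15}$$

On $G$ we have $f_1\le2$, so $0\le f\le1$ there.

Let $x^*$ be the point with $z_M=c_M$. At this point all $\|z_k\|\le1$, and hence $f(x^*)=0$. Also $v_i\cdot x^*\ge-\mu/2-r\ge-1/(4T)$, so $x^*\in G$. Thus $\min_Gf=0$.

*Answering a request.* We disclose the vectors $v_{k,t}$ in lexicographic order. Let $v_{k,t_0}$ be the first undisclosed one, and let $L$ be the requested subspace. The map $z_k$ is already known, and the linear span of $z_k(L)$ has codimension at least $\delta n/2$. Test whether (14) holds on this span for all $v_{k,t}$ with $t\ge t_0$.

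If the test fails, disclose all vectors of level $k$ and process the same request at level $k+1$. If it succeeds, disclose only $v_{k,t_0}$. If no undisclosed vectors remain, $f$ is known entirely.

We claim that after a successful test the disclosed vectors determine $f|_L$, and that $f>\varepsilon$ on $L$. Indeed, for $z\in z_k(L)$ and $t\ge t_0$,

$$4T|v_{k,t}\cdot z|\le\|z\|/(16T).$$

If $\|z\|\le4$, the affine term with index $t_0$ dominates every later one and is at least $1/4$. If $\|z\|\ge4$, the later terms are at most $1+\|z\|/16\le\|z\|-1$. In both cases the disclosed vectors determine $f_k(z)$, and

$$f_k(z)\ge\max\{1/4,\ (1+\|z\|)/20\}.$$

By (15), the later levels do not affect $f$ on $L$. Moreover $f\ge\kappa^{M-1}/8>\varepsilon$ there. This proves the claim.

*Counting.* Condition on the random choices of the method, the disclosed vectors and the previous test results. The undisclosed vectors are then independent, and each is uniform outside a set of at most $3n^2T$ indices. A test therefore fails with probability at most

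$$\frac{3n^2T}{n^5-3n^2T}\le n^{-2}.$$

So a request discloses, in expectation, at most $1+T\sum_{i\ge1}n^{-2i}\le2$ vectors.

Treat the output of a method using $q$ sections as one more request. By the claim, the output can satisfy (1) only if all $MT$ vectors have then been disclosed. This has probability at most $2(q+1)/(MT)$. Success with probability $2/3$ for every $f$ therefore requires $q\ge MT/3-1$. $\square$

Theorems 1 and 2 together give (2).

**Remark 1.** The function in Theorem 2 is the maximum of finitely many affine functions. After a sufficiently large constant is added, it coincides on $G$ with a residual $\|y-\sum\alpha_ky_k\|_\infty$. The lower bound thus holds already for discrete Chebyshev approximation with constrained coefficients, with accuracy measured as in (1). It applies to every method that learns about $f$ only by working inside subspaces of dimension at most $(1-\delta)n$, however it selects them.

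**Remark 2.** Theorem 1 uses whole sections, including integrals over them and volumes of their level sets. It makes no claim about arithmetic cost, or about methods that receive only a minimizer on each subspace. The exact exponents for deterministic methods, and for $m=n^a$ with $0<a<1$, are not determined here.
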